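# How Many Reweightings Does a Classification Loss Need? A $\sqrt N$ Lower Bound for Deterministic Reweighted Least Squares

Claude

*Autonomous unpublished manuscript*

Linear models for binary responses are commonly fitted by a sequence of weighted least squares problems. We ask how short this sequence can be made when the weights and working responses are chosen as cleverly as possible. We allow every deterministic scheme that uses positive weights and learns about the design matrix only from least squares fits and model evaluations. All other computation is free.

For $N$ observations and $d\le N/2$ predictors, we show that every such scheme needs on the order of $\min(d,\sqrt N)$ steps in the worst case. With fewer steps it fails to separate data that are separable with polynomially bounded margins, on a design with orthonormal columns. For log-loss and exponential loss, even a fixed accuracy requires on the order of $\min(d,N^{1/3})$ steps.

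For convex losses that decay at least polynomially, the first bound is attained up to a factor $\log N$ when the fitted values are polynomially bounded and the accuracy is $1/N$. Within this class of schemes, the classical $\sqrt N$ iteration bound of interior point methods is therefore optimal up to that factor.

**Keywords:** Iteratively reweighted least squares, Fisher scoring, proper scoring rules, logistic regression, interior point methods, oracle complexity.

## 1 Introduction

Suppose we have $N$ observations with labels $y_n\in\{0,1\}$ and predictors $x_n\in\mathbb R^d$, and we wish to fit a linear model $F_n=x_n^Tb$. Buja, Stuetzle and Shen (2005), henceforth BSS, describe the loss functions available for this purpose. Each is composed of a proper scoring rule and a link function, and each comes with an Iteratively Reweighted Least Squares (IRLS) algorithm. Logistic regression, the exponential reweighting of boosting, and the localized weights of Hand and Vinciotti (2003) all fit into this framework.

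BSS present the passage from losses to weights as a way of inventing new schemes. They also suggest that the merit of exponential loss may be purely algorithmic. This raises two questions:

- For a given loss, how few least squares fits does the best reweighting scheme need?
- Can this number be reduced by choosing a different loss?

Several upper bounds are known. Karimireddy, Stich and Jaggi (2018) and Doikov (2023) analyze safeguarded Newton methods whose iteration counts grow linearly with the diameter of a level set. Adil, Bullins and Sachdeva (2021) fit logistic regression with about $N^{1/3}B$ linear solves, where $B$ bounds the fitted values. Interior point methods make the dependence on $B$ logarithmic and use about $\sqrt N$ solves (Renegar 1988, Nesterov and Nemirovskii 1994). For linear programs, Lee and Sidford (2014) replace $\sqrt N$ with $\sqrt d$, using leverages estimated from solves with random right hand sides.

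The lower bounds we know are of two kinds. Those of the first kind concern particular families of interior point methods (Todd and Ye 1996; Deza, Nematollahi and Terlaky 2008; Allamigeon et al. 2018). Those of the second kind concern gradients or matrix-vector products (Ouyang and Squires 2019, Kornowski and Shamir 2025). A weighted fit is much more powerful than a matrix-vector product, since it solves a linear system of arbitrary condition in one step. Neither kind of bound excludes a choice of weights that always succeeds in a logarithmic number of steps.

We exclude this for deterministic schemes with positive weights that see the design only through fits and evaluations. When $d$ is at least the stated number of steps and at most $N/2$, the results are as follows:

1. Finding a separating model requires on the order of $\sqrt N$ steps, whichever loss guides the search.
2. Reaching accuracy $\varepsilon$ in a convex classification loss requires on the order of $\min\{\sqrt N,(N/\varepsilon)^{1/3}\}$ steps.
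3. At accuracy $1/N$ and with polynomially bounded fitted values, the usual convex losses all have the same worst-case cost, $\sqrt N$ up to a factor $\log N$.

Thus exponential loss has no worst-case advantage over log-loss beyond a possible logarithm. As a by-product, the exponent $1/3$ in reweighting methods for least absolute deviations (Chin et al. 2013, Ene and Vladu 2019) is optimal in the same class of schemes.

The proof builds the design while the scheme runs. This is the "resisting oracle" method of Nemirovski and Yudin (1983). We also borrow a lemma on leverages from Cohen et al. (2015), and the matching upper bound is standard interior point theory. What is new is a way of resisting least squares queries with arbitrary weights.

## 2 Reweighting Schemes and Their Cost

### 2.1 Losses on the margin scale

Let $X$ be the $N\times d$ design matrix, assumed to have rank $d$. Put $y_n^*=2y_n-1$. The margins and the fitting criterion are

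$$m_n=y_n^*\,x_n^Tb,\qquad R(b)=\frac1N\sum_{n=1}^N \ell_{y_n}(m_n).$$

The two classes may have different losses $\ell_1$ and $\ell_0$.

**Definition:** A loss is *regular* if both functions $\ell_y:\mathbb R\to[0,\infty)$ are non-increasing, are positive at $0$, and tend to $0$ at $+\infty$. It is *convex* if both are convex.

Here are some examples:

- Log-loss $\log(1+e^{-m})$ and exponential loss $e^{-m}$ are regular and convex.
- So is $(1+m^2/4)^{1/2}-m/2$, the boosting loss of BSS with its canonical link.
- The Beta scoring rules of BSS with exponents $\alpha,\beta>-1$ and the logistic link are regular. They are convex when $\alpha,\beta\le0$.
- Misclassification loss $1_{[m\le0]}$ is regular and not convex.

A regular convex loss has subgradients $-g_y<0$ at $0$. We define

$$\lambda=\Big(\min_y g_y\Big)\Big(\min_y \ell_y(0)/g_y\Big)>0. \tag{1}$$

When $\ell_1=\ell_0$ we may take $\lambda=\ell_1(0)$, which is $\log2$ for log-loss and $1$ for exponential loss.

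### 2.2 Definition of reweighting schemes

**Definition:** A *reweighting scheme* is a deterministic procedure that knows $N$, $d$, the labels and the loss. It learns about $X$ through steps of two types.

- **Fit:** It chooses $W=\mathrm{diag}(w_1,\dots,w_N)$ with all $w_n>0$, and a working response $z\in\mathbb R^N$. It receives $\hat b=(X^TWX)^{-1}X^TWz$ and $X\hat b$.
- **Evaluation:** It chooses $b\in\mathbb R^d$ and receives $Xb$.

After $T$ steps it outputs a coefficient vector. Every choice may be an arbitrary function of all earlier answers.

Answers are exact real vectors. There is no limit on the range of the weights, on memory, or on computation between steps. The output need not lie in the span of the earlier coefficient vectors.

### 2.3 Examples of reweighting schemes

Fisher scoring for a scoring rule with weight function $\omega$ and link $q$ uses

$$w_n=\omega(q(F_n))\,q'(F_n)^2,\qquad z_n=\frac{y_n-q(F_n)}{q'(F_n)}.$$

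Each iteration is one fit. The same holds for Newton's method when $\ell_y''>0$. Step-halving (Marschner 2011), exact line search and optimization over all earlier directions cost nothing, because fitted values are linear in $b$. The loss may also change from one iteration to the next.

The designs we construct satisfy $X^TX=I$. On such designs the definition covers further operations:

- A product $X^Tr$, such as a gradient or a row of $X$, is one fit with unit weights.
- A damped Newton system $(X^TWX+\mu I)b=g$ with $\mu\ge0$ takes two steps: evaluate $Xg$, then fit $(W+\mu I)^{-1}Xg$ with weights $W+\mu I$.

### 2.4 The lower bound

**Theorem:** Let $0<\varepsilon\le1/4$, and let $N,d,T$ be positive integers with

$$T+2\le d\le N/2,\qquad T\le10^{-5}\min\big\{\sqrt N,\ (N/\varepsilon)^{1/3}\big\}. \tag{2}$$

For all labels and every reweighting scheme with $T$ steps, there is a design $X$ with $X^TX=I$ that has the following properties.

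1. The data are separable. Some coefficient vector $b^*$ has margins $v_n$ with
$$\tfrac14\le v_n\le N,\qquad \sum_n|v_n-1|\le N/10.$$
2. The margins $m_n$ of the scheme's output $b$ satisfy $\sum_nu_nm_n=0$ for a vector $u$ with
$$\tfrac14\le u_n\le\frac{3}{4\varepsilon},\qquad \sum_nu_n\ge0.9\,N.$$
In particular, some $m_n\le0$.
3. For every regular convex loss, $R(b)\ge\lambda\varepsilon$, whereas $\inf R=0$.

There is also a design with orthonormal columns on which the scheme receives the same answers and the data are not separable.

The choice $\varepsilon=N^{-1/2}$ gives the rate $\sqrt N$, and $\varepsilon=1/4$ gives $N^{1/3}$. We have not optimized the constants. Sections 3 and 4 contain the proof.

## 3 Tools for Resisting a Least Squares Query

### 3.1 What a fit reveals

Multiplying row $n$ of $X$, and the $n$th entry of each working response, by $y_n^*$ preserves both $\hat b$ and $X^TX$. We may therefore assume that all $y_n^*=1$, so that margins are fitted values.

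Let $V$ be the column space of $X$. By the normal equations, $F$ is the fit to $(W,z)$ if and only if

$$F\in V\qquad\text{and}\qquad r=W(z-F)\perp V. \tag{3}$$

Let $\mathcal F$ be the span of the fitted vectors reported so far, and $\mathcal G$ the span of the weighted residuals $r$. As long as $\mathcal F\perp\mathcal G$, every $V$ between $\mathcal F$ and $\mathcal G^\perp$ explains the reported fits.

We will maintain two vectors with positive entries:

- A vector $u\perp\mathcal F$, which shows that no combination of the reported fits separates the data.
- A vector $v\perp\mathcal G$, which can be placed in $V$ at the end to make the data separable.

A well-chosen query can make it impossible to retain a fixed pair $(u,v)$. We therefore modify both vectors after seeing each query. It turns out that the product of the lengths of the two modifications must exceed a multiple of $\langle u,v\rangle$, which is of order $N$. Raising one entry of each vector by a multiple of $\sqrt N$ achieves this. If the two entries are different, $\langle u,v\rangle$ grows only by order $\sqrt N$, so the move can be repeated about $\sqrt N$ times.

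Unmarked norms are Euclidean, $\mathbf 1$ is the vector of ones, and $\mathbf 1_J$ is the indicator vector of $J$.

### 3.2 Orthogonal splittings

The following proposition says when a query can be answered.

**Proposition:** Let $E$ be a Euclidean space of dimension at least $4$, and let $\Phi,\Psi\subset E$ be finite sets. Let $\rho,\sigma>0$, and assume:

- $0<\langle\phi,\psi\rangle\le\rho\sigma/4$ for all $\phi\in\Phi$ and $\psi\in\Psi$.
- For every subspace of dimension at most $2$, some $\phi\in\Phi$ is at distance at least $\rho$ from it, and some $\psi\in\Psi$ is at distance at least $\sigma$ from it.

Then for every $\zeta\in E$ there are $\phi\in\Phi$, $\psi\in\Psi$ and $f,g\in E$ with

$$\zeta=f+g,\qquad f\perp g,\qquad f\perp\psi,\qquad g\perp\phi.$$

Proof: The case $\zeta=0$ is trivial, so assume $\|\zeta\|=1$. Write $\phi'$ and $\psi'$ for components orthogonal to $\zeta$. Let $L_\Phi\ge\rho$ and $L_\Psi\ge\sigma$ be their largest lengths in the two sets. The statement is symmetric in the two sets, so we may assume $\rho/L_\Phi\ge\sigma/L_\Psi$.

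Choose $\psi$ with $\|\psi'\|=L_\Psi$. Then choose $\phi$ at distance at least $\rho$ from $\mathrm{span}(\zeta,\psi)$. If $\kappa$ is the cosine of the angle between $\phi'$ and $\psi'$, then $\|\phi'\|^2(1-\kappa^2)\ge\rho^2$. Since $1+\kappa\ge(1-\kappa^2)/2$,

$$\|\phi'\|\,\|\psi'\|\,(1+\kappa)\ \ge\ \frac{L_\Psi\,\rho^2}{2L_\Phi}\ \ge\ \frac{\rho\sigma}{2}\ \ge\ 2\langle\phi,\psi\rangle\ >\ 0.$$

Rescale $\phi$ and $\psi$ by positive factors so that $\phi'$ and $\psi'$ are unit vectors. This affects neither the comparison of the first term with $2\langle\phi,\psi\rangle$ nor the desired conclusion. Writing $\phi=\alpha\zeta+\phi'$ and $\psi=\beta\zeta+\psi'$, we obtain

$$0<2(\alpha\beta+\kappa)\le1+\kappa. \tag{4}$$

If $\alpha=0$, take $f=0$. If $\beta=0$, take $g=0$. Otherwise let $s$ be the sign of $\alpha\beta$. We have

$$2|\alpha\beta|\le1-s\kappa. \tag{5}$$

For $s=1$ this is the right inequality in (4). For $s=-1$ the left inequality gives $2|\alpha\beta|<2\kappa\le1+\kappa$. Now put

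$$\mu=\frac{|\alpha|}{|\alpha|+|\beta|},\qquad x=\frac{(1-\mu)\,\alpha}{1-s\kappa}\,(\phi'-s\psi').$$

Then $\langle x,\phi'\rangle=(1-\mu)\alpha$ and $\langle x,\psi'\rangle=-s(1-\mu)\alpha=-\mu\beta$. By (5),

$$\|x\|^2=\frac{2(1-\mu)^2\alpha^2}{1-s\kappa}\le(1-\mu)^2\frac{|\alpha|}{|\beta|}=\mu(1-\mu).$$

Since $\dim E\ge4$, we can add to $x$ a vector orthogonal to $\zeta,\phi',\psi'$ so that $\|x\|^2=\mu(1-\mu)$ exactly. The vectors $f=\mu\zeta+x$ and $g=(1-\mu)\zeta-x$ then satisfy all three orthogonality relations. ∎

### 3.3 Small corrections that restore orthogonality

Raising an entry of $u$ or $v$ spoils its orthogonality to the earlier answers. For most entries, a small correction repairs this.

**Proposition:** Let $\mathcal U\subset\mathbb R^N$ be a subspace of dimension at most $K$, let $G$ be a set of indices, and let $\theta>0$. There are a set $G_0\subset G$ with $|G\setminus G_0|\le K/\theta$ and an $N\times N$ matrix $Q$ such that:

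- $\mathbf 1_J-Q\mathbf 1_J\perp\mathcal U$ for every $J\subset G_0$.
- $Q$ has rank at most $K$ and operator norm at most $1$, and its rows outside $G$ vanish.
- Every entry of $Q$ has absolute value at most $\theta$, and every column has squared length at most $\theta$.

This follows from the leverage-reducing reweighting of Cohen et al. (2015). Appendix 1 gives a full proof.

### 3.4 Positive vectors with spikes

Fix an integer $K\ge1$ and put $M=N/(1000K)$. Fix a height $h\in[1,M]$ and put $k=\lfloor M/h\rfloor$, so that $M/2\le hk\le M$.

**Definition:** For $0\le t\le K$, a *profile of height $h$ and age $t$* is a vector together with a representation

$$a=\mathbf 1+h\mathbf 1_S-e,\qquad |S|\le tk,\qquad \|e\|_\infty\le\tfrac34,\qquad \|e\|^2\le3tM.$$

We call $S$ its spike set.

Since $KM=N/1000$, every profile satisfies

$$\tfrac14\le a_n\le h+\tfrac74,\qquad a_n\le\tfrac74\ \ (n\notin S),\qquad \|a-\mathbf 1\|_1\le KM+\sqrt{3KMN}\le\frac N{10}. \tag{6}$$

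The next proposition provides many possible successors of a profile, too spread out to lie near any subspace of low dimension.

**Proposition:** Let $a$ be a profile of age $t<K$, orthogonal to a subspace $\mathcal U$ of dimension at most $K$. There is a set of at least $7N/8$ *free* indices, disjoint from $S$, with the following properties.

1. To each set $J$ of $k$ free indices there corresponds a profile $a^J\perp\mathcal U$ of the same height, with age $t+1$ and spike set $S\cup J$.
2. For each set $I$ of at least $N/4$ free indices, and each subspace $\mathcal L\subset\mathbb R^N$ of dimension at most $4K$, some such $J\subset I$ satisfies
$$\sum_{n\in I}(a^J_n-x_n)^2\ge hM/4\qquad\text{for all }x\in\mathcal L.$$

Proof: Apply the proposition of Section 3.3 with $G=\{n:|e_n|\le1/2\}$ and $\theta=20K/N$. Call $n$ free if $n\in G_0\setminus S$ and $|(Q^Te)_n|\le1$.

We have $\|Q^Te\|^2\le\|e\|^2\le3N/1000$. Thus at most $12N/1000$ indices lie outside $G$, and at most $3N/1000$ violate the condition on $Q^Te$. A further $N/20$ at most lie in $G\setminus G_0$, and $N/1000$ at most lie in $S$. The total is less than $N/8$.

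Define

$$a^J=a+h(\mathbf 1_J-Q\mathbf 1_J).$$

This vector is orthogonal to $\mathcal U$, and its correction term is $e+\Delta$ with $\Delta=hQ\mathbf 1_J$. From $hk\le M$ and $M\theta=1/50$ we get

$$\|\Delta\|_\infty\le\frac1{50},\qquad \|\Delta\|^2\le M^2\theta=\frac M{50},\qquad |\langle e,\Delta\rangle|=h\,|\langle Q^Te,\mathbf 1_J\rangle|\le M.$$

Since $\Delta$ vanishes outside $G$, we have $\|e+\Delta\|_\infty\le3/4$. Also $\|e+\Delta\|^2\le\|e\|^2+3M$. This proves the first claim.

For the second, restrict $\mathcal L+\mathrm{span}(a)+\mathrm{range}(Q)$ to the coordinates in $I$. This gives a subspace $\mathcal L'\subset\mathbb R^I$ of dimension at most $6K$. Since $k\le M$, the set $I$ contains $250K$ disjoint sets $J$ of size $k$.

The corresponding vectors $\mathbf 1_J/\sqrt k$ are orthonormal, so the squared lengths of their projections onto $\mathcal L'$ sum to at most $6K$. One of them therefore has squared distance at least $1/2$ from $\mathcal L'$. For this $J$, the restriction of $a^J-x$ to $I$ differs from $h\mathbf 1_J$ by an element of $\mathcal L'$. Its squared length is at least $h^2k/2\ge hM/4$. ∎

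## 4 Construction of the Design

We now prove the theorem. We append an evaluation of the output to the scheme, so that there are $K=T+1\le2T$ steps. Put

$$M=\frac N{1000K},\qquad h=\min\Big\{M,\frac1{4\varepsilon}\Big\}.$$

By (2), $M\ge50\max\{\sqrt N,\ N^{2/3}\varepsilon^{1/3}\}$. Hence $1\le h\le M$, and for either value of the minimum,

$$hM^3\ge6400\,N^2. \tag{7}$$

### 4.1 The state after $t$ steps

After $t$ steps we will have:

- Subspaces $\mathcal F\perp\mathcal G$ of dimension at most $t$, spanned by the reported fitted vectors and the weighted residuals, respectively.
- A subspace $\mathcal B\subset\mathbb R^d$ and a linear isometry $X_0$ from $\mathcal B$ onto $\mathcal F$. It maps each coefficient vector that has occurred to its reported fitted vector.
- Profiles $u\perp\mathcal F$ and $v\perp\mathcal G$ of age $t$, with heights $h$ and $M$, respectively, and with disjoint spike sets.

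Initially all subspaces are zero and $u=v=\mathbf 1$.

### 4.2 Answering a fit

Suppose the scheme submits $(W,z)$ when $t<K$. Apply the proposition of Section 3.4 to $(u,\mathcal F)$ and to $(v,\mathcal G)$. At least $3N/4$ indices are free for both. Sorting these by weight gives a number $\bar w>0$ and disjoint sets $I_+$ and $I_-$, each of size at least $N/4$, with

$$w_n\ge\bar w\ \text{ on }I_+,\qquad w_n\le\bar w\ \text{ on }I_-.$$

We will put the new spike of $v$ in $I_+$ and the new spikes of $u$ in $I_-$. This choice makes the weights cancel.

The subspaces $W^{1/2}\mathcal F$ and $W^{-1/2}\mathcal G$ are orthogonal. Let $E$ be the orthogonal complement of their sum, and $\Pi$ the orthogonal projection onto $E$. Then $\dim E\ge N-2K\ge4$. Define

$$\Phi=\{\Pi W^{1/2}v^J:J\subset I_+\},\qquad \Psi=\{\Pi W^{-1/2}u^{J'}:J'\subset I_-\},$$

where $J$ and $J'$ have the sizes belonging to the two heights. We check the assumptions of Section 3.2.

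**Inner products.** Since $v^J\perp\mathcal G$ and $u^{J'}\perp\mathcal F$, the corresponding $\phi$ and $\psi$ satisfy

$$W^{1/2}v^J\in\phi+W^{1/2}\mathcal F,\qquad W^{-1/2}u^{J'}\in\psi+W^{-1/2}\mathcal G. \tag{8}$$

Hence $\langle\phi,\psi\rangle=\langle v^J,u^{J'}\rangle>0$. The two spike sets are disjoint, so at every index one of the two entries is at most $7/4$. By (6),

$$\langle\phi,\psi\rangle\le\tfrac74\big(\|v^J\|_1+\|u^{J'}\|_1\big)\le5N.$$

**Distances.** Let $L\subset E$ have dimension at most $2$. Then $\mathcal L=W^{-1/2}(L\oplus E^\perp)$ has dimension at most $2t+2\le4K$, and

$$\mathrm{dist}(\Pi W^{1/2}v^J,L)^2=\min_{x\in\mathcal L}\sum_nw_n(v^J_n-x_n)^2\ \ge\ \bar w\min_{x\in\mathcal L}\sum_{n\in I_+}(v^J_n-x_n)^2.$$

By Section 3.4 with height $M$, some $J$ makes this at least $\rho^2=\bar wM^2/4$. The same argument with $W^{-1}$ and $I_-$ gives a member of $\Psi$ at squared distance at least $\sigma^2=hM/(4\bar w)$ from $L$. By (7),

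$$\rho\sigma/4=\sqrt{hM^3}/16\ge5N.$$

Both assumptions hold.

**The answer.** Decompose

$$W^{1/2}z=z_1+z_2+\zeta,\qquad z_1\in W^{1/2}\mathcal F,\quad z_2\in W^{-1/2}\mathcal G,\quad \zeta\in E.$$

The proposition of Section 3.2 supplies $\phi$, $\psi$ and a splitting $\zeta=f+g$. Replace $v$ and $u$ with profiles that give this $\phi$ and $\psi$. Report

$$F=W^{-1/2}(z_1+f),\qquad\text{so that}\qquad r=W(z-F)=W^{1/2}(z_2+g).$$

The three subspaces are mutually orthogonal, so $F\perp\mathcal G$ and $r\perp\mathcal F$. Using (8) as well, we find

$$\langle F,r\rangle=\langle f,g\rangle=0,\qquad \langle F,u\rangle=\langle f,\psi\rangle=0,\qquad \langle r,v\rangle=\langle g,\phi\rangle=0.$$

We may therefore adjoin $F$ to $\mathcal F$ and $r$ to $\mathcal G$. If $\mathcal F$ grows, extend $X_0$ by mapping a unit vector orthogonal to $\mathcal B$ to the normalized new component of $F$. This is possible because $t<d$. Report $\hat b=X_0^{-1}F$. All properties in Section 4.1 now hold for $t+1$.

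### 4.3 Answering an evaluation

Suppose the scheme submits $b$. If $b\notin\mathcal B$, extend $X_0$ by mapping the normalized new component of $b$ to any unit vector orthogonal to $\mathcal F$, $\mathcal G$ and $u$. Adjoin this unit vector to $\mathcal F$. In either case report $X_0b$.

The profiles are unchanged, and they are also profiles of age $t+1$. The properties in Section 4.1 again persist.

### 4.4 Completing the design

After $K$ steps, $\mathcal F+\mathrm{span}(v)$ is orthogonal to $\mathcal G$ and has dimension at most $T+2\le d$. Also $\dim\mathcal G^\perp\ge N-K\ge d$. Choose a $d$-dimensional space $V$ with

$$\mathcal F+\mathrm{span}(v)\subset V\subset\mathcal G^\perp,$$

and extend $X_0$ to an isometry $X$ from $\mathbb R^d$ onto $V$.

By (3), every answer we gave is the correct answer for this fixed $X$. The scheme is deterministic, so on $X$ it makes exactly the queries we have answered and produces the same output.

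Claim 1 follows from $v\in V$ and (6). The output's margin vector $m$ lies in $\mathcal F$, hence $\langle u,m\rangle=0$. Claim 2 follows from (6), since $h+7/4\le3h\le3/(4\varepsilon)$.

For claim 3, write $g_*$ and $a_*$ for the two factors in (1). Convexity and nonnegativity give $\ell_y(m)\ge g_*(a_*-m)_+$ for both classes. Therefore

$$R(b)\ \ge\ \frac{g_*}{N\max_nu_n}\sum_nu_n(a_*-m_n)\ =\ \frac{\lambda\sum_nu_n}{N\max_nu_n}\ \ge\ 1.2\,\lambda\varepsilon.$$

On the other hand, $R(\tau b^*)\to0$ as $\tau\to\infty$.

For the second design, choose instead a $d$-dimensional $V\supset\mathcal F$ orthogonal to both $\mathcal G$ and $u$. This is possible because $d\le N-K-1$. The answers remain correct, and no vector in $V$ has all entries positive. This completes the proof of the theorem. ∎

## 5 Consequences for the Choice of Loss

### 5.1 A matching scheme for convex losses

For $B\ge1$, let $R_B$ be the minimum of $R(b)$ subject to $\|Xb\|_\infty\le B$.

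**Proposition:** For every regular convex loss and $0<\delta\le1/2$, there is a reweighting scheme that outputs $b$ with $R(b)\le R_B+\delta$ after

$$O\big(\min\{d,\ \sqrt N\log(NB/\delta)\}\big)$$

steps. The constant depends only on the loss.

The bound $d$ holds because $d$ evaluations reveal $X$. The other bound comes from the barrier method. Appendix 2 checks that this method is a reweighting scheme.

### 5.2 The usual convex losses cost the same

**Corollary:** Fix a regular convex loss with $\ell_y(m)=O(m^{-s})$ as $m\to\infty$, for some $s>0$, and put $B=4N^{1+1/s}$. Let $T^*(N,d)$ be the least number of steps with which a reweighting scheme guarantees $R(b)\le R_B+1/N$ on all data. For sufficiently large $N$ and $3\le d\le N/2$,

$$10^{-5}\min\{d,\sqrt N\}\ \le\ T^*(N,d)\ \le\ C\min\{d,\sqrt N\log N\},$$

where $C$ depends only on the loss and $s$.

Proof: The upper bound is that of Section 5.1. For the lower bound, apply the theorem with $\varepsilon=N^{-1/2}$ and $T=\min\{d-2,\lfloor10^{-5}\sqrt N\rfloor\}$. The margins of $4N^{1/s}b^*$ lie in $[N^{1/s},B]$, so $R_B=O(1/N)$. The output has $R(b)\ge\lambda/\sqrt N$. Hence $T^*\ge T+1$ for large $N$. ∎

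The corollary applies to all convex examples in Section 2.1. It answers both questions of the introduction at this accuracy. The best scheme needs about $\min\{d,\sqrt N\}$ steps, and exchanging one of these losses for another changes the answer by at most a factor of order $\log N$.

### 5.3 Nonconvex losses and linear inequalities

Giving up convexity does not remove the lower bound. By claim 2, the output has a nonpositive margin. For every regular loss it therefore has $R(b)\ge\min_y\ell_y(0)/N$, although $\inf R=0$. This includes the Beta losses that BSS tailor to unequal misclassification costs.

The theorem can also be read without reference to a loss. Consider $N$ inequalities $Xb>0$ in $d$ unknowns, with $\sqrt N\le d\le N/2$. A deterministic algorithm that accesses $X$ only through products with $X$ and $X^T$, and through solves with $X^TWX$ for positive diagonal $W$, needs $\Omega(\sqrt N)$ such operations to decide feasibility.

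This holds even under the promise that $X^TX=I$ and that a feasible instance has a solution whose slacks differ by a factor of at most $4N$. No assumption is made about a barrier or a central path.

### 5.4 Least absolute deviations

**Corollary:** Suppose $1\le T\le10^{-5}N^{1/3}$ and $T+2\le d\le N/2$. No reweighting scheme with $T$ steps can guarantee an approximation factor smaller than $3$ for $\min_b\|\mathbf 1-Xb\|_1$.

Proof: Apply the theorem with all labels equal to $1$ and $\varepsilon=1/4$. The minimum is at most $N/10$ by claim 1. By claim 2, the output satisfies

$$\|\mathbf 1-Xb\|_1\ge\tfrac13\sum_nu_n(1-m_n)\ge0.3\,N.\qquad∎$$

For fixed relative accuracy, the deterministic method of Ene and Vladu (2019) uses $N^{1/3}$ weighted least squares solves up to logarithmic factors. Its exponent is thus optimal among reweighting schemes.

### 5.5 Limits of the result

The theorem describes the worst case and says nothing about iteration counts on typical data. It counts fits and evaluations, so it is not a bound on the running time of algorithms that read all of $X$.

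Determinism is used in Section 4.4, where the design is adapted to the scheme. The randomized method of Lee and Sidford (2014) is not covered, and when $d$ is much smaller than $N$ its iteration bound lies below ours. We leave open the optimal number of steps for randomized schemes, as well as the logarithmic gap in Section 5.2.

## Appendix 1: Proof of the Proposition of Section 3.3

Let $A$ be an $N\times K$ matrix whose columns span $\mathcal U$, and write $a_n^T$ for its rows. For $s\in[0,1]^N$ vanishing outside $G$, put $C(s)=\sum_ns_na_na_n^T$.

Given $\eta>0$, maximize $\sum_ns_n$ over such $s$, subject to

$$s_n\,a_n^T\big(C(s)+\eta I\big)^{-1}a_n\le\theta\qquad\text{for all }n. \tag{9}$$

The feasible set is compact and contains $0$. Increasing $s_n$ cannot increase the left side of any other constraint. At a maximizer, equality therefore holds in (9) for every $n\in G$ with $s_n<1$. The left sides of (9) sum to $\mathrm{tr}\,C(C+\eta I)^{-1}\le K$, so there are at most $K/\theta$ such indices.

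Constraint (9) is equivalent to $s_na_na_n^T\preceq\theta(C(s)+\eta I)$. Let $\eta\to0$ along a sequence for which the maximizers converge and the set $G_0=\{n:s_n=1\}$ is constant. The limit $s$ equals $1$ on $G_0$ and satisfies

$$s_na_na_n^T\preceq\theta\,C(s)\qquad\text{for all }n. \tag{10}$$

Let $D=\mathrm{diag}(\sqrt{s_n})$, and let $P$ be the orthogonal projection onto the column space of $DA$. By (10), every vector $x$ in this space satisfies $x_n^2\le\theta\|x\|^2$. Hence $P_{nn}\le\theta$. It follows that $|P_{jn}|\le\sqrt{P_{jj}P_{nn}}\le\theta$, and that column $n$ of $P$ has squared length $P_{nn}\le\theta$.

Put $Q=DP$. Since $0\le D_{nn}\le1$, with $D_{nn}=0$ outside $G$, the claims about rank, norm, rows, entries and columns follow. For $J\subset G_0$ we have $D\mathbf 1_J=\mathbf 1_J$, and so

$$A^T(\mathbf 1_J-Q\mathbf 1_J)=(DA)^T(\mathbf 1_J-P\mathbf 1_J)=0.\qquad∎$$

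## Appendix 2: The Barrier Method as a Reweighting Scheme

We use two published results.

- Every bounded open convex set in the plane has a nondegenerate self-concordant barrier whose parameter is at most an absolute constant. Parameters add under sums of barriers and do not increase under linear substitutions (Nesterov and Nemirovskii 1994, Chapter 2).
- Let $\mathcal D$ be a bounded open convex set with such a barrier, of parameter $\vartheta$. Suppose $x_0\in\mathcal D$ and $0<\gamma\le1$ satisfy $x_0-\gamma(x-x_0)\in\mathcal D$ for all $x\in\mathcal D$. Started at $x_0$, the two-phase barrier method minimizes a linear function to within a fraction $\delta'\le1/2$ of its range in $O(\sqrt\vartheta\log(\vartheta/(\gamma\delta')))$ Newton steps (Renegar 2001, Section 2.4).

Let $\bar\ell=\max_y\ell_y(0)$, and choose $\rho_0\in(0,1]$ so that both losses are at most $2\bar\ell$ on $[-\rho_0,\rho_0]$. Define

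$$\mathcal D_n=\{(F,s):|F|<B,\ \ell_{y_n}(y_n^*F)<s<4N\bar\ell\},$$

and let $\mathcal D$ consist of all $(b,s_1,\dots,s_N)$ with $(x_n^Tb,s_n)\in\mathcal D_n$ for every $n$. This set is bounded because $X$ has rank $d$. The sum of the planar barriers is a barrier for it with $\vartheta=O(N)$.

We minimize $N^{-1}\sum_ns_n$, whose range is at most $4N\bar\ell$. Its infimum is $R_B$, since every $b$ with $R(b)\le R(0)$ has all individual losses at most $N\bar\ell$. Start at $b=0$ and $s_n=3N\bar\ell$, for which $\gamma=\min\{\rho_0/B,1/3\}$ is valid. Accuracy $\delta$ is then reached in $O(\sqrt N\log(NB/\delta))$ Newton steps.

Each Newton system has the Hessian of the barrier as its matrix. Its right hand side is a combination of the objective and barrier gradients at points already visited. Solving it therefore means minimizing a sum of $N$ known, strictly convex quadratics in the pairs $(x_n^T\Delta b,\Delta s_n)$. Eliminating each $\Delta s_n$ leaves

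$$\sum_nw_n(x_n^T\Delta b-z_n)^2+\text{constant},\qquad w_n>0,$$

with $w_n$ and $z_n$ known. This is one fit, and the fitted values it returns determine the $\Delta s_n$. ∎
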